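\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tw}{\tilde w}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Eq}[1]{Eq.~(\ref{#1})}

\title{A Sharp Threshold and a Recession-Cone Criterion for\\ Linear Convergence of Prox-SVRG without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal stochastic variance-reduced gradient method (Prox-SVRG) converges linearly in expectation on a class of polyhedral problems that are not strongly convex. This result of Gong and Ye assumes that the iterates are bounded. In this paper, we determine how far the assumption can be removed. Let $m$ be the epoch length and let $\gamma\le 1/8$ be the step size times the smoothness constant; this range contains all step sizes for which their rate is below one. For a fixed polyhedral constraint or regularizer, we prove that the method converges linearly in expectation on all solvable least squares problems with a linear term if and only if $\gamma(m+1)\le4$ or the recession cone of the feasible set is a subspace or a ray. The threshold comes from a descent inequality that holds for every order of the samples. For $\gamma\le1/100$ and $\gamma(m+1)\ge80$, we show that the worst-case expected objective gap after $k$ epochs, over the whole class, decays as $k^{-\Theta(1/\gamma)}$. Finally, we give nonnegative Lasso problems with $n$ samples on which, for fixed $\gamma\le0.1$ and $m=\lceil40n/\gamma\rceil$, deleting upper bounds that are inactive at the solution raises the number of epochs from $O(\log n)$ to $n^{\Omega(\gamma)}$, with probability tending to one.
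\end{abstract}

\section{Introduction}
Many learning problems minimize an average of smooth convex losses under a constraint or with a regularizer. Variance-reduced methods such as SVRG \cite{jz} and Prox-SVRG \cite{xz} solve them with cheap stochastic steps and, under strong convexity, at a linear rate. Problems such as the Lasso are often not strongly convex, but they satisfy error bounds that give full gradient methods a linear rate \cite{lt,wl}. Gong and Ye \cite{gy} carried this theory over to Prox-SVRG and its projected form, VRPSG. Their tool is a quadratic growth inequality, which they call the Semi-Strongly Convex (SSC) inequality.

The constant in this inequality can deteriorate far from the solution set, so the theorems of \cite{gy} assume bounded iterates. Full gradient methods need no such assumption, because they never leave the initial sublevel set. A stochastic method can leave it. Later analyses assume a global error bound or Polyak--{\L}ojasiewicz inequality \cite{kns,rsps,ad}, or prove local rates under nondegeneracy and restricted injectivity \cite{pls}. Aravkin and Davis \cite{ad} leave the case of a localized error bound for future work. These results do not settle the following question: for which parameters and which polyhedra does Prox-SVRG keep its linear rate in expectation when nothing is assumed about its iterates?

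In this paper, we answer the question for least squares losses with a linear term, for all step sizes admitted in \cite{gy}. Two conditions decide the answer (Theorem~\ref{th:main}). The first is the threshold $\gamma(m+1)\le4$ on the normalized step size $\gamma$ and the epoch length $m$. Under it, every epoch is a descent step whatever samples are drawn (Theorem~\ref{th:path}). The second is that the recession cone of the feasible set is a subspace or a ray. Either condition gives a linear rate for all data. If both fail, some data give at best a polynomial rate. Thus the boundedness assumption can be dropped for the Lasso, but not for the nonnegative Lasso. For small steps and long epochs we also determine the worst-case polynomial exponent up to a constant factor (Theorem~\ref{th:exp}), and we show that in high dimension the slowdown affects typical runs (Theorem~\ref{th:lasso}).

Our upper bounds combine the variance estimate of \cite{xz} with a potential function that is valid for every epoch length. It uses earlier iterates as comparison points, an idea from the analysis of the last iterate of stochastic gradient descent \cite{sz}. Unlike the analysis of general convex problems in \cite{ay}, it requires no change to the algorithm. To pass from drift inequalities to rates, we follow the approach of \cite{hajek,jr}. Our lower bounds use the fact that multiplicative noise produces polynomial tails \cite{kesten}, which is known for stochastic gradient descent \cite{gsz}. Such tails alone do not prevent linear convergence. The additional point is that a projection can turn a large oscillation into a displacement in the kernel of the data matrix, and the method can undo that displacement only at bounded speed.

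\section{Convergence of VRPSG and Prox-SVRG without Bounded Iterates}
We describe the problems and the growth inequality, then recall the algorithm and state the results. Proofs follow in Sections~\ref{sec:proof} and~\ref{sec:example}.

\subsection{Problems, Assumptions and Examples}
We consider
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\Big\{F(w)=f(w)+r(w)\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i.
\end{equation}
Let $\W=\operatorname{dom}r$, let $\W^\star$ be the solution set, and write $\Delta(w)=F(w)-\min F$. The distance from $w$ to $\W^\star$ is $\dist(w)$, and $\Pi$ denotes Euclidean projection. We use the following assumptions.
\begin{itemize}
\item[\textbf{A1}] Each $f_i$ is convex with $L_i$-Lipschitz gradient on $\R^d$, and not all $L_i$ are zero. The function $r$ is proper, closed and convex, and $\W^\star\neq\emptyset$.
\item[\textbf{A2}] There is $\beta>0$ such that $\Delta(w)\ge\frac\beta2\dist(w)^2$ whenever $\dist(w)\le1$.
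\item[\textbf{A3}] $r$ is polyhedral: $\W$ is a nonempty polyhedron, on which $r(w)=\max_{j\le l}(a_j^Tw+b_j)$.
\end{itemize}
Constrained problems are the case $r=0$ on $\W$. Under \textbf{A3} we have $\W=\mathcal P+\K$, where $\mathcal P$ is a polytope and $\K=\{e:\W+te\subseteq\W\text{ for all }t\ge0\}$ is the \emph{recession cone}. A \emph{ray} is a set $\{te:t\ge0\}$ with $e\ne0$. A \emph{least squares problem} has components
\begin{equation}\label{eq:ls}
f_i(w)=\tfrac12(x_i^Tw-y_i)^2+q^Tw,
\end{equation}
where $x_i^T$ is the $i$-th row of a nonzero matrix $X$. The linear term is allowed, as it is in the constrained problems of \cite{gy}.

\medskip\noindent\textbf{Example 1 (Subspaces).} The cone $\K$ is a subspace for bounded constraints, for linear equality constraints, and for finite regularizers such as the $\ell_1$ and $\ell_{1,\infty}$ norms.

\medskip\noindent\textbf{Example 2 (Other Cones).} If $d\ge2$, then $\K$ is neither a subspace nor a ray for the constraint $w\ge0$, for $w_1\le\dots\le w_d$, and for a single half-space. In the nonnegative Lasso, $q^Tw$ is the $\ell_1$ penalty.

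\subsection{The SSC Inequality Far from the Solution Set}
Assumption \textbf{A2} is the SSC inequality near $\W^\star$. It covers the constrained and regularized problems of \cite{gy}, by the following form of their Lemmas~1 and~2. A proof is included in Supplement~\ref{app}.

\begin{lemma}\label{lem:ssc}
Let \textbf{A1} and \textbf{A3} hold with $f(w)=h(Xw)+q^Tw$, where $h$ is continuously differentiable on its open domain and strongly convex on each compact convex subset of it. Then \textbf{A2} holds.
\end{lemma}

By convexity along the segment from $w$ to $\Pi_{\W^\star}(w)$, \textbf{A2} implies
\begin{equation}\label{eq:growth}
\Delta(w)\ge\tfrac\beta2\min\{\dist(w)^2,\dist(w)\}\qquad\text{for all }w.
\end{equation}
In particular, $\dist^2$ is at most a constant times $\Delta$ on each sublevel set.

\subsection{Algorithm and Main Results}
Fix sampling probabilities $p_i>0$, a step size $\eta>0$, an epoch length $m\ge1$ and $\tw^0\in\W$. Epoch $k$ of Prox-SVRG \cite{xz} sets $w_0=\tw^{k-1}$. For $t=1,\dots,m$, it draws $i_t$ independently according to $(p_i)$ and computes
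\begin{equation}\label{eq:alg}
g_t=\frac{\nabla f_{i_t}(w_{t-1})-\nabla f_{i_t}(w_0)}{np_{i_t}}+\nabla f(w_0),\qquad w_t=\prox_{\eta r}(w_{t-1}-\eta g_t).
\end{equation}
The next snapshot is $\tw^k=\frac1m\sum_{t=1}^mw_t$. For constrained problems the proximal map is $\Pi_\W$, and the method is VRPSG. Put
\[
L_P=\max_i\frac{L_i}{np_i},\qquad \gamma=\eta L_P .
\]
The method \emph{converges linearly in expectation} if $\E\Delta(\tw^k)=O(\rho^k)$ for some $\rho<1$. Here $\rho$ and the implied constant may depend on the problem, the parameters and $\tw^0$.

The proof of Theorem~1 in \cite{gy} shows the following. If $\gamma<1/4$ and $\Delta\ge\frac\beta2\dist^2$ at every snapshot of every run, then
\begin{equation}\label{eq:gy}
\E\Delta(\tw^k)\le\rho^k\Delta(\tw^0),\qquad\rho=\frac{4\gamma(m+1)}{(1-4\gamma)m}+\frac1{\beta\eta(1-4\gamma)m}.
\end{equation}
The condition $\rho<1$ forces $\gamma<1/8$. Our main result covers this whole range.

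\begin{theorem}\label{th:main}
Fix $r$ satisfying \textbf{A3}, $m\ge1$ and $0<\gamma\le1/8$. The following are equivalent.
\begin{itemize}
\item[(i)] For every least squares problem with $\W^\star\ne\emptyset$, every sampling distribution and every $\tw^0\in\W$, Prox-SVRG with $\eta=\gamma/L_P$ converges linearly in expectation.
\item[(ii)] $\gamma(m+1)\le4$, or $\K$ is a linear subspace, or $\K$ is a ray.
\end{itemize}
If (ii) fails, then under uniform sampling there are such a problem, a starting point and a finite $\alpha$ with $\E\Delta(\tw^k)\ge k^{-\alpha}$ for all large $k$.
\end{theorem}

The constant $4$ comes from a deterministic statement that holds for general convex losses.

\begin{theorem}\label{th:path}
Let \textbf{A1} hold and $\gamma(m+1)\le4$. Then $F(\tw^k)\le F(\tw^{k-1})$ for every sequence of indices. If also \textbf{A2} holds and $\gamma(m+1)<4$, there is $\rho<1$ such that $\Delta(\tw^k)\le\rho^k\Delta(\tw^0)$ for every sequence of indices.
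\end{theorem}

\begin{remark}
For $m=1$ the threshold is the classical bound $\eta\le2/L_P$ for gradient descent. It is sharp for descent for every $m$. Take $d=1$, $r=0$ and uniform sampling, with a fraction $\pi$ of the components equal to $w^2/2$ and the others zero. An epoch that draws only zero components multiplies $w$ by $1-\gamma\pi(m+1)/2$. This is below $-1$ if $\gamma(m+1)>4$ and $\pi$ is close to one. The choice $\gamma=0.1$, $m=100L_P/\beta$ suggested in \cite{gy} lies above the threshold whenever $L_P\ge\beta$.
\end{remark}

The next theorem identifies the rate that survives with long epochs.

\begin{theorem}\label{th:exp}
(a) Under \textbf{A1} and \textbf{A2}, if $\gamma\le1/100$, then $\E\Delta(\tw^k)=O(k^{2-1/(40\gamma)})$ for every $m\ge1$.

(b) If $\gamma(m+1)\ge80$, there is a nonnegative Lasso problem with a unique solution on which VRPSG, with uniform sampling and $\tw^0=0$, has $\E\Delta(\tw^k)=\Omega(k^{-72/\gamma})$.
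\end{theorem}

When both parts apply, the worst-case exponent over the class of Lemma~\ref{lem:ssc} lies between $1/(200\gamma)$ and $72/\gamma$. A longer epoch therefore cannot improve its order.

\section{Technical Proof}\label{sec:proof}
Within one epoch, we write $\bar w$ for the next snapshot and $L=L_P$. The functions $\ell_i=f_i/(np_i)$ and $f=\sum_ip_i\ell_i$ are convex with $L$-Lipschitz gradients. Each such function $\ell$ satisfies
\begin{equation}\label{eq:coco}
(\nabla\ell(w)-\nabla\ell(w'))^T(w-w')\ge\tfrac1L\|\nabla\ell(w)-\nabla\ell(w')\|^2 .
\end{equation}
The symbols $c$ and $C$ denote positive constants that may change from line to line. Neither they nor the terms $O(1)$ depend on $k$ or on the samples.

\subsection{Proof of Theorem \ref{th:path}}
Let $z_t=w_t-w_0$ and $\psi(z)=\nabla f(w_0)^Tz+r(w_0+z)-r(w_0)$. We first show that
\begin{equation}\label{eq:psi}
\psi(z_t)+\frac{\|z_t\|^2}{\eta t}\le0\qquad(1\le t\le m).
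\end{equation}
Put $D=z_t-z_{t-1}$ and $e=\nabla\ell_{i_t}(w_{t-1})-\nabla\ell_{i_t}(w_0)$. The proximal step gives $-D/\eta-e\in\partial\psi(z_t)$, so
\[
\psi(z_t)-\psi(z_{t-1})\le-\|D\|^2/\eta-e^TD .
\]
For $t=1$ we have $e=0$, and \Eq{eq:psi} follows. For $t\ge2$, let $\xi=D-z_{t-1}/(t-1)$. Expanding squares gives
\[
\frac{\|z_t\|^2}t-\frac{\|z_{t-1}\|^2}{t-1}=\|D\|^2-\frac{t-1}t\|\xi\|^2,
\]
and \Eq{eq:coco} gives
\[
-e^TD\le-\frac{\|e\|^2}{L(t-1)}+\|e\|\|\xi\|\le\frac{L(t-1)}4\|\xi\|^2 .
\]
Hence the left side of \Eq{eq:psi} increases by at most $(t-1)\big(\frac L4-\frac1{\eta t}\big)\|\xi\|^2$. This is nonpositive because $\gamma t\le4$, which proves \Eq{eq:psi}.

Let $G=-\frac1m\sum_t\psi(z_t)$. By \Eq{eq:psi} and the Cauchy--Schwarz inequality,
\[
G\ge\frac1{\eta m}\sum_{t=1}^m\frac{\|z_t\|^2}t\ge\frac{2\|\bar w-w_0\|^2}{\eta(m+1)}.
\]
Smoothness of $f$ and convexity of $\psi$ now yield
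\[
F(\bar w)-F(w_0)\le\psi(\bar w-w_0)+\frac L2\|\bar w-w_0\|^2\le-\Big(1-\frac{\gamma(m+1)}4\Big)G .
\]
This proves the first claim. Under \textbf{A2}, all snapshots then satisfy $\dist^2\le C\Delta$. The point $z_1$ minimizes $\psi(z)+\|z\|^2/(2\eta)$, and $\psi(z)\le F(w_0+z)-F(w_0)$. Comparing with $z=s(\Pi_{\W^\star}(w_0)-w_0)$ for $s=\min\{1,\eta/C\}$ gives $\psi(z_1)\le-s\Delta(w_0)/2$. Since every $\psi(z_t)\le0$, we obtain $G\ge s\Delta(w_0)/(2m)$. The second claim follows. \qed

\subsection{A Potential Function for Every Epoch Length}
\begin{lemma}\label{lem:pot}
Let \textbf{A1} hold and $\gamma\le1/8$. Define $V(w)=\dist(w)^2+\eta(1+3m/7)\Delta(w)$. Then
\[
\E[V(\tw^k)\mid\tw^{k-1}]\le V(\tw^{k-1})-\eta\Delta(\tw^{k-1}).
\]
\end{lemma}
\begin{proof}
Condition on $w_0$. Let $w^\star=\Pi_{\W^\star}(w_0)$, $\Delta_t=\Delta(w_t)$, $S_t=\sum_{j=1}^t\Delta_j$ and $\delta_t=\nabla f(w_{t-1})-g_t$. Write $\E_t$ for expectation over $i_t$ alone. We have $\delta_1=0$, and
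\begin{equation}\label{eq:var}
\E_t\delta_t=0,\qquad\E_t\|\delta_t\|^2\le4L(\Delta_{t-1}+\Delta_0).
\end{equation}
This is Corollary~3.5 of \cite{xz}, whose proof uses only \textbf{A1}. With $j\wedge t=\min\{j,t\}$, define
\[
Q_t=\frac1m\sum_{j=1}^m\Big(\|w_{j\wedge t}-w^\star\|^2+\frac12\|w_t-w_{j\wedge t}\|^2\Big),\qquad R_t=Q_t+\eta\Big(1-\frac tm\Big)S_t .
\]
Apply Lemma~\ref{lem:step} of Supplement~\ref{app} to $z=w^\star$ with weight $(m-t+1)/m$, and to each of $z=w_1,\dots,w_{t-1}$ with weight $1/(2m)$. The weights sum to $c_t=1-\frac{t-1}{2m}$. Let $d_t$ be the corresponding weighted sum of the vectors $w_{t-1}-z$. It does not depend on $i_t$, and $\|d_t\|^2\le c_tQ_{t-1}\le Q_{t-1}$ by Cauchy--Schwarz. In the resulting bound on $Q_t-Q_{t-1}$, the objective values contribute $-2\eta c_t\Delta_t+\frac\eta mS_{t-1}$. Therefore
\begin{equation}\label{eq:R}
R_t-R_{t-1}\le-\eta\Big(1+\frac1m\Big)\Delta_t+2\eta\,\delta_t^Td_t+\frac87c_t\eta^2\|\delta_t\|^2 .
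\end{equation}
Take expectations and sum over $t$. Using \Eq{eq:var}, $\frac87\cdot4\gamma\le\frac47$ and $\sum_{t=2}^mc_t=\frac34(m-1)$, we get
\[
\E R_m+\eta\Big(\frac37+\frac1m\Big)\E S_m\le\dist(w_0)^2+\frac37\eta m\Delta_0 .
\]
By convexity, $R_m\ge\dist(\bar w)^2$ and $S_m\ge m\Delta(\bar w)$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: Sufficiency}
If $\gamma(m+1)\le4$, Theorem~\ref{th:path} keeps all snapshots in the initial sublevel set. There $V\le C\Delta$ by Lemma~\ref{lem:ssc} and \Eq{eq:growth}, so Lemma~\ref{lem:pot} gives a linear rate. This argument applies to every problem satisfying \textbf{A1} and \textbf{A2}.

For the other two cases, we show that unbounded iterates do no harm if they move at bounded speed in the directions where quadratic growth fails.

\begin{lemma}\label{lem:speed}
Let \textbf{A1} and \textbf{A2} hold and $\gamma\le1/8$. Suppose there are a subspace $N$ and a constant $B>0$ such that
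\begin{itemize}
\item[(a)] $\|\Pi_{N^\perp}w\|^2\le B(1+\Delta(w))$ for all $w\in\W$;
\item[(b)] $\|\Pi_N(\tw^k-\tw^{k-1})\|\le B$ for all $k$ and all index sequences.
\end{itemize}
Then Prox-SVRG converges linearly in expectation.
\end{lemma}
\begin{proof}
Let $\zeta(w)=\inf_{w^\star\in\W^\star}\|\Pi_N(w-w^\star)\|\le\dist(w)$. Applying (a) at $w$ and on $\W^\star$ gives $\dist^2\le\zeta^2+C(1+\Delta)$. We use this where $\Delta\ge1$, and $V\le C\Delta$ where $\Delta\le1$. Together with \Eq{eq:growth}, this shows that on $\W$,
\begin{equation}\label{eq:zeta}
0\le V-\zeta^2\le C\Delta,\qquad\min\{\zeta^2,\zeta\}\le C\Delta .
\end{equation}
For $0<\varepsilon\le1/B$, define
\[
U=\int_0^{\zeta^2}e^{\varepsilon\sqrt x}\,dx+e^{\varepsilon\zeta}(V-\zeta^2)\ \ge\ V.
\]
Let unprimed and primed quantities refer to consecutive snapshots. By (b), $|\zeta'-\zeta|\le B$. Since $|e^x-1|\le2|x|$ for $|x|\le1$,
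\begin{align*}
U'-U-e^{\varepsilon\zeta}(V'-V)&=\int_{\zeta^2}^{\zeta'^2}\big(e^{\varepsilon\sqrt x}-e^{\varepsilon\zeta}\big)dx+\big(e^{\varepsilon\zeta'}-e^{\varepsilon\zeta}\big)(V'-\zeta'^2)\\
&\le2\varepsilon Be^{\varepsilon\zeta}\big(V'-\zeta^2+2[\zeta^2-\zeta'^2]_+\big).
\end{align*}
Also $[\zeta^2-\zeta'^2]_+\le\min\{\zeta^2,2B\zeta\}$. Taking conditional expectations and using Lemma~\ref{lem:pot} and \Eq{eq:zeta}, we obtain
\[
\E U'\le U-(\eta-C\varepsilon)e^{\varepsilon\zeta}\Delta ,
\]
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le\eta/2$. By \Eq{eq:zeta},
\[
U\le e^{\varepsilon\zeta}\big(\min\{\zeta^2,2\zeta/\varepsilon\}+V-\zeta^2\big)\le C'e^{\varepsilon\zeta}\Delta .
\]
Thus $\E U'\le(1-c)U$. Since $\eta\Delta\le V\le U$, the lemma follows.
\end{proof}

Now consider a least squares problem and take $N=\spn\K\cap\ker X$. The matrix $X$ is injective on $\spn\K\cap N^\perp$, and $\W=\mathcal P+\K$. Hence $\|\Pi_{N^\perp}w\|\le C(1+\|Xw\|)$ on $\W$. Optimality of $w^\star$ gives $\Delta(w)\ge\|X(w-w^\star)\|^2/(2n)$, so (a) holds.

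To check (b), we use Lemma~\ref{lem:prox} of Supplement~\ref{app} to write
\begin{equation}\label{eq:normal}
w_t=\Pi_\W\big(w_{t-1}-\eta(g_t+s_t)\big)=w_{t-1}-\eta(g_t+s_t)-n_t .
\end{equation}
Here $s_t$ is bounded and $n_t$ is normal to $\W$ at $w_t$, so $e^Tn_t\le0$ for every $e\in\K$.

If $\K$ is a subspace, then $n_t\perp\K$. Moreover $g_t-q$ lies in the row space of $X$. Hence $\Pi_N(w_t-w_{t-1})=-\eta\Pi_N(q+s_t)$ is bounded, and (b) holds.

If $\K$ is a ray, then either $N=\{0\}$, in which case (b) is trivial, or $\K\subseteq\ker X$. In the latter case $X\W$ is bounded. So are $g_t$ and, by nonexpansiveness of $\Pi_\W$, the steps $w_t-w_{t-1}$. Again (b) holds. \qed

\begin{remark}
If the gradients $\nabla f_i$ are bounded, as in logistic regression, and \textbf{A1}--\textbf{A3} hold, then Lemma~\ref{lem:speed} applies with $N=\R^d$ for any $\K$. Thus all the regularized examples named in \cite{gy} converge linearly in expectation for every $\gamma\le1/8$ and $m\ge1$, with no assumption on the iterates. We do not claim the explicit factor in \Eq{eq:gy} for them.
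\end{remark}

\subsection{Proof of Theorem \ref{th:main}: Necessity}
Suppose (ii) fails. Then $m\ge32$, $\dim\K\ge2$, and $\K$ has a facet of dimension at least one. Choose a unit vector $z$ in the relative interior of this facet, and let $\nu\in\spn\K$ be its inner unit normal. Let $w^\perp$ denote the part of $w$ orthogonal to $z$ and $\nu$. The cone $\K$ is contained in $\{w\in\spn\K:\nu^Tw\ge0\}$ and agrees with this set near $z$. Hence there is $c_0>0$ such that
\begin{equation}\label{eq:local}
\Pi_\K(w)=(z^Tw)z+[\nu^Tw]_+\nu+\Pi_{\spn\K}(w^\perp)\quad\text{if }\ |\nu^Tw|,\ \|w^\perp\|\le c_0\,z^Tw .
\end{equation}

\noindent\textbf{The problem.} Choose a rational $\pi\in(0,1)$ and then $0<\varphi\le c_0/10$ such that
\[
2\le B<A\le2.1,\qquad\text{where }A=\frac{\gamma\pi(m+1)}2,\quad B=\frac A{1+\varphi^2}.
\]
In \Eq{eq:ls}, let a fraction $\pi$ of the rows equal $x=(\nu-\varphi z)/\sqrt{1+\varphi^2}$ and let the others be zero. Take $y_i=0$ and $q=\nu-a_1$, with $a_1$ from \textbf{A3}. Under uniform sampling, $L_P=1$ and $\eta=\gamma$. In the coordinates $u=\nu^Tw$ and $v=\varphi z^Tw$,
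\begin{equation}\label{eq:Flow}
F(w)\ge\frac{\pi(u-v)^2}{2(1+\varphi^2)}+u+b_1\ge\max\{u,v\}-O(1).
\end{equation}
On $\W=\mathcal P+\K$ we have $u\ge-O(1)$, so $F$ is bounded below. A quadratic function bounded below on a polyhedron attains its infimum \cite{fw}. Applying this on the epigraph of $r$ gives $\W^\star\ne\emptyset$.

\medskip\noindent\textbf{Geometric growth.} Call an epoch \emph{blind} if it draws only zero rows. By Lemma~\ref{lem:prox}, a step of a blind epoch is
\[
w_t=\Pi_\K\big(w_{t-1}-\gamma\pi(x^Tw_0)x\big)+O(1),
\]
uniformly in $w_0$ and $w_{t-1}$. We first study the ideal recursion in which the $O(1)$ term is omitted and $\Pi_\K$ is given by \Eq{eq:local}. From a snapshot with $u\ge0$ and $D=v-u$, its inner iterates have coordinates
\[
\Big[u+\frac{2tBD}{m+1}\Big]_+\qquad\text{and}\qquad v-\frac{2t(A-B)D}{m+1}.
\]
Let $0\le u\le3v/4$. One epoch gives $(u+BD,\ v-(A-B)D)$, and so replaces $D$ by $-(A-1)D$. A second epoch gives
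\[
u''=\frac1m\sum_{t=1}^m\Big[u+BD-\frac{2tB(A-1)D}{m+1}\Big]_+,\qquad v''=v+(A-B)(A-2)D .
\]
The function $u''-\frac34v''$ is convex and positively homogeneous in $(u,v)$. We check that it is negative on the two extreme rays of the wedge $0\le u\le3v/4$, noting that $v''\ge v$. At $(u,v)=(0,1)$, bounding the sum by an integral gives
\[
u''\le\frac{B(m+1)}{4m(A-1)}<\frac34 .
\]
At $(3,4)$ no term is truncated, since $2B(A-1)<5\le3+B$. There $u''=3-B(A-2)<3$. Consequently, on the whole wedge,
\begin{equation}\label{eq:wedge}
u''\le\tfrac34v''-cv,\qquad v''\ge(1+c)v .
\end{equation}

We return to the actual recursion. For a large constant $R$, let
\[
\Omega=\{w\in\W:\ v\ge R,\ u\le3v/4,\ \|w^\perp\|\le v\}.
\]
This set is nonempty because $z\in\K$. Start two blind epochs in $\Omega$, and compare them with the ideal epochs started at $([u]_+,v)$. Before and after each projection, the ideal first coordinate has absolute value at most $4.2v$, and the ideal second coordinate is at least $0.8v$. By induction over the $2m$ steps, the actual coordinates stay within $O(1)$ of the ideal ones and $\|w^\perp\|$ increases by at most $O(1)$. Indeed, for large $R$ these estimates and $10\varphi\le c_0$ imply the hypothesis of \Eq{eq:local} at the next step. The margins in \Eq{eq:wedge} absorb the errors when $R$ is large. So two blind epochs map $\Omega$ into itself and multiply $v$ by at least $1+c/2$.

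\medskip\noindent\textbf{Slow return.} The vector $e=z+\varphi\nu$ belongs to $\K$ and is orthogonal to $x$. Thus $e^Tg_t=e^Tq$ for \emph{every} sample. By \Eq{eq:normal}, the quantity $e^Tw=v/\varphi+\varphi u$ decreases by at most $O(1)$ in any epoch. By \Eq{eq:Flow}, $\Delta(w)\ge e^Tw/(\varphi+1/\varphi)-O(1)$.

Take $\tw^0\in\Omega$. If the first $2j\le k$ epochs are blind, then whatever happens afterwards,
\[
\Delta(\tw^k)\ge c'(1+c/2)^j-Ck .
\]
The right side exceeds one for some $j=O(\log k)$, and $2j\le k$ for large $k$. The event has probability $(1-\pi)^{2mj}\ge k^{-\alpha}$ for a finite $\alpha$. This completes the proof of Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:exp}(a)}
Let $\alpha=1/(40\gamma)\ge2.5$. We first show that
\begin{equation}\label{eq:mom}
\sup_k\E\,V(\tw^k)^{\alpha/2}<\infty .
\end{equation}
We keep the notation of the proof of Lemma~\ref{lem:pot}. The function $\hat V=\dist^2+\frac{\eta m}2\Delta$ is within constant factors of $V$. Set
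\[
\Phi_0=\hat V(w_0),\qquad\Phi_t=R_t+\frac\eta2\big(S_t+\Delta_t+(m-t)\Delta_0\big)\quad(t\ge1),\qquad Y_t=\Phi_t+\Phi_0 .
\]
We may assume $\Phi_0>0$, since an optimal snapshot never moves. We have $\Phi_m\ge\hat V(\bar w)$. Eqs.~(\ref{eq:R}) and~(\ref{eq:var}) give $\Phi_1\le\Phi_0$ and, for $t\ge2$,
\begin{equation}\label{eq:Phi}
\Phi_t-\Phi_{t-1}\le-\frac{\eta^2}{8\gamma}\E_t\|\delta_t\|^2+2\eta\,\delta_t^Td_t+\frac87\eta^2\|\delta_t\|^2 .
\end{equation}

Next we bound $\delta_t$ on every sample path. By \Eq{eq:coco}, the vectors $\nabla f(w_{t-1})-\nabla f(w_0)$ and $\nabla\ell_{i_t}(w_{t-1})-\nabla\ell_{i_t}(w_0)$ lie in a common ball of diameter $L\|w_{t-1}-w_0\|$. Their difference is $\delta_t$. Also $\|w_{t-1}-w^\star\|^2\le3Q_{t-1}$, because $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$. Hence
\[
\eta\|\delta_t\|\le\gamma\big(\sqrt{3\Phi_{t-1}}+\sqrt{\Phi_0}\big)\le2\gamma\sqrt{Y_{t-1}} .
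\]
Put $\chi=\eta\|\delta_t\|/\sqrt{Y_{t-1}}\le2\gamma$. Let $Z$ be the sum of the last two terms in \Eq{eq:Phi}, divided by $Y_{t-1}$. Since $\|d_t\|^2\le Y_{t-1}$, we have $\E_tZ=\frac87\E_t\chi^2$, $Z^2\le4.2\chi^2$ and $\alpha|Z|\le1$. Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we find
\[
\E_t\Big(\frac{Y_t}{Y_{t-1}}\Big)^\alpha\le\exp\Big(\alpha\Big(\frac87+4.2\alpha-\frac1{8\gamma}\Big)\E_t\chi^2\Big)\le1 .
\]
Thus $\E Y_m^\alpha\le(2\Phi_0)^\alpha$. As $Y_m\ge2\sqrt{\Phi_m\Phi_0}$, it follows that $\E\hat V(\bar w)^{\alpha/2}\le\hat V(w_0)^{\alpha/2}$. This proves \Eq{eq:mom}.

By \Eq{eq:growth}, $\Delta\ge c\min\{V,\sqrt V\}$. Let $s=(\alpha-2)/(\alpha-1)$, so that $s/2+(1-s)\alpha/2=1$. At the snapshot $\tw^k$, H\"older's inequality and \Eq{eq:mom} give
\[
\E V\le\E[V1_{V\le1}]+\big(\E[\sqrt V1_{V>1}]\big)^s\big(\E V^{\alpha/2}\big)^{1-s}\le C(\E\Delta)^s,
\]
where we also used that $\E\Delta$ is bounded in $k$. By Lemma~\ref{lem:pot}, the numbers $\omega_k=\E V(\tw^k)$ satisfy
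\[
\omega_{k+1}\le\omega_k-c\,\omega_k^{1+1/(\alpha-2)}.
\]
As long as they are positive, $\omega_k^{-1/(\alpha-2)}$ therefore increases by at least $c/(\alpha-2)$ per epoch. Hence $\eta\,\E\Delta(\tw^k)\le\omega_k=O(k^{2-\alpha})$. \qed

\section{An Explicit Nonnegative Lasso Problem}\label{sec:example}
The construction for a general cone uses zero rows and a distant starting point. The following problem needs neither. For $n\ge2$ and $w=(u,v)\in\W=\R^n_+\times\R^n_+$, let
\begin{equation}\label{eq:lasso}
f_i(u,v)=\frac14(u_i-v_i-1)^2+\frac1{4n}\sum_{j=1}^n(u_j+v_j).
\end{equation}
This is a Lasso with identity design, written in positive and negative parts as in \cite{fnw}. Every $L_i$ equals one, so uniform sampling and sampling in proportion to $L_i$ coincide. We use this distribution, for which $\eta=\gamma$. Completing squares gives
\begin{equation}\label{eq:gap}
\Delta(u,v)=\frac1{4n}\sum_{i=1}^n\Big((u_i-v_i-\tfrac12)^2+2v_i\Big),
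\end{equation}
so the unique solution $w^\star$ has $u_i=1/2$ and $v_i=0$.

\begin{theorem}\label{th:lasso}
Run VRPSG on \Eq{eq:lasso} from $\tw^0=0$.

(a) If $\gamma(m+1)\ge40n$, then $\E\Delta(\tw^k)=\Omega(k^{-0.6m/(n-1)})$.

(b) Fix $0<\gamma\le0.1$ and let $m=\lceil40n/\gamma\rceil$. For all sufficiently large $n$, with probability at least $1-n^{-1/2}$,
\[
\|\tw^k-w^\star\|\ge4\qquad\text{for all }1\le k\le n^{\gamma/50}.
\]
With the same parameters and $\W$ replaced by $[0,1]^{2n}$, the solution is unchanged and $\E\|\tw^k-w^\star\|^2\le\frac n2(0.84)^k$.
\end{theorem}
\begin{proof}
Let $a=\gamma(m+1)/(4n)\ge10$. Fix an index $i$, and write $(u,v)$ for the snapshot's $i$-th pair and $s=u-v$. In an epoch that never draws $i$, the inner iterates of this pair are
\[
\Big[u-\frac{2at}{m+1}\Big(s-\frac12\Big)\Big]_+\qquad\text{and}\qquad\Big[v+\frac{2at}{m+1}\Big(s-\frac32\Big)\Big]_+ .
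\]
One such epoch takes $(0,0)$ to $(a/2,0)$. Now suppose that the larger entry is $M\ge5$ and the smaller is at most $M/2$, so $|s|\ge M/2$. Until it reaches zero, the larger entry falls by at least $a(M-1)/(m+1)\ge M/(m+1)$ per step. Its average is therefore at most $M/2$. The average $M'$ of the other entry satisfies
\[
M'\ge M-|s|+a\Big(|s|-\frac32\Big)\ge\frac{a+1}2M-\frac{3a}2\ge4+5.5(M-4).
\]
So the hypothesis is preserved. Since $a/2-4\ge a/10$, if $i$ is not drawn in the first $j\ge1$ epochs, then
\begin{equation}\label{eq:M}
\max\{u,v\}\ge4+\frac a{10}\,5.5^{\,j-1}\quad\text{at }\tw^j .
\end{equation}
For every sample, the two entries of $g_t$ belonging to this pair sum to $1/(2n)$. Projection only increases entries, so $u+v$ falls by at most $a$ from one snapshot to the next. On the same event, we conclude that
\begin{equation}\label{eq:trap}
u+v\ge ak\quad\text{at }\tw^k,\qquad\text{whenever }j\le k\le5.5^{\,j-1}/20 .
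\end{equation}
The event has probability $(1-1/n)^{mj}\ge e^{-mj/(n-1)}$.

(a) For large $k$, take the least $j$ with $5.5^{j-1}\ge20k$. On the event above, Eqs.~(\ref{eq:gap}) and~(\ref{eq:trap}) give $\Delta(\tw^k)\ge(u+v-\frac34)/(4n)\ge k/n$. Since $1/\ln5.5<0.6$, the claim follows.

(b) Take $j=\lfloor(n-1)\ln n/(2m)\rfloor$. The number of indices not drawn in the first $j$ epochs has mean at least $\sqrt n$. Its variance is at most its mean, because $1-2/n\le(1-1/n)^2$. By Chebyshev's inequality, such an index exists with probability at least $1-n^{-1/2}$. We have $5.5^j=n^{\gamma\ln(5.5)/80-o(1)}$ and $\ln(5.5)/80>1/50$. For large $n$, Eqs.~(\ref{eq:M}) and~(\ref{eq:trap}) then show that $\tw^k$ has an entry of size at least $5$ for all $1\le k\le n^{\gamma/50}$.

On $[0,1]^{2n}$, we have $(u_i-\frac12)^2+v_i^2\le2(u_i-v_i-\frac12)^2+3v_i$. By \Eq{eq:gap}, the SSC inequality holds on the whole box with $\beta=1/(4n)$. Then \Eq{eq:gy} applies with $\rho\le0.84$ and $\Delta(0)=1/16$, which gives the last claim.
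\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}(b)]
Take $n=\lfloor\gamma(m+1)/40\rfloor\ge2$. Then $m/(n-1)\le3m/(n+1)\le120/\gamma$, and Theorem~\ref{th:lasso}(a) applies.
\end{proof}

\begin{remark}
For $\gamma\le1/8$, the iterates on this problem are bounded with probability one. Indeed, $V(\tw^k)$ is a nonnegative supermartingale by Lemma~\ref{lem:pot}, the solution is unique, and the inner iterates are obtained from the snapshot by finitely many continuous maps. Yet linear convergence in expectation fails for every large $m$. The hypothesis in \cite{gy} must therefore be read as one bound common to all runs; almost sure boundedness is not enough. For $\gamma=0.1$, the parameters in Theorem~\ref{th:lasso}(b) are exactly the choice $m=100L_P/\beta$ of \cite{gy}, with the constant $\beta=1/(4n)$ of the box.
\end{remark}

\section{Conclusion}
For polyhedral least squares problems with a linear term and $\gamma\le1/8$, we have characterized when Prox-SVRG and VRPSG converge linearly in expectation on all data. For small steps and long epochs, we have shown that the worst-case rate over the class of \cite{gy} is polynomial with exponent of order $1/\gamma$. The constants in our bounds on this exponent are far apart, and the slowdown in Theorem~\ref{th:lasso}(b) is an asymptotic statement that requires very large $n$. The exact exponent, and the corresponding criterion on $\K$ for general losses, are left open.

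\appendix
\begin{center}\large\textbf{Supplementary Material}\end{center}
\section{Auxiliary Lemmas}\label{app}
The facts in this supplement are standard. We prove them in the forms used above.

\begin{proof}[Proof of Lemma \ref{lem:ssc}]
Fix $w^\star\in\W^\star$. Write $\Delta=H+\ell$, where
\begin{align*}
H(w)&=h(Xw)-h(Xw^\star)-\nabla h(Xw^\star)^TX(w-w^\star),\\
\ell(w)&=r(w)-r(w^\star)+\nabla f(w^\star)^T(w-w^\star).
\end{align*}
Both terms are nonnegative, and $H(w)=0$ exactly when $Xw=Xw^\star$. So
\[
\W^\star=\{w\in\W:Xw=Xw^\star,\ \ell(w)\le0\},
\]
which is a finite linear system. By Hoffman's bound \cite{hoffman}, the distance to the solution set of such a system is at most a constant times the residual. Thus $\dist(w)\le C(\|X(w-w^\star)\|+\ell(w))$ on $\W$. If $\dist(w)\le1$, then $Xw$ lies in a fixed compact convex set, so $\|X(w-w^\star)\|^2\le CH(w)$. For these $w$ we get $\dist\le C(\sqrt\Delta+\Delta)$. This gives $\dist^2\le C\Delta$ when $\Delta\le1$, and the case $\Delta>1$ is immediate.
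\end{proof}

\begin{lemma}\label{lem:step}
Let \textbf{A1} hold, $\gamma\le1/8$ and $\delta_t=\nabla f(w_{t-1})-g_t$. For every $z\in\W$,
\[
\|w_t-z\|^2-\|w_{t-1}-z\|^2\le-2\eta\big(F(w_t)-F(z)\big)+2\eta\,\delta_t^T(w_{t-1}-z)+\tfrac87\eta^2\|\delta_t\|^2 .
\]
\end{lemma}
\begin{proof}
Let $D=w_t-w_{t-1}$. The proximal step gives
\[
2\eta\big(r(w_t)-r(z)\big)\le2\eta\,g_t^T(z-w_t)+\|w_{t-1}-z\|^2-\|w_t-z\|^2-\|D\|^2 .
\]
Convexity and smoothness give $2\eta(f(w_t)-f(z))\le2\eta\nabla f(w_{t-1})^T(w_t-z)+\gamma\|D\|^2$. Add the two inequalities and use $2\eta\,\delta_t^TD-(1-\gamma)\|D\|^2\le\eta^2\|\delta_t\|^2/(1-\gamma)$.
\end{proof}

\begin{lemma}\label{lem:prox}
Under \textbf{A3}, for each $y$ there is $s\in\operatorname{conv}\{a_1,\dots,a_l\}$ with $\prox_{\eta r}(y)=\Pi_\W(y-\eta s)$. Moreover, $\sup_y\|\Pi_\W(y)-\Pi_\K(y)\|<\infty$.
\end{lemma}
\begin{proof}
Every subgradient of $r$ is the sum of such an $s$ and a normal vector to $\W$. This gives the first claim. Next, $\Pi_\W(y)$ is the projection of $y$ onto the affine hull of some face of $\W$. So it equals $M_jy+e_j$ for one of finitely many pairs $(M_j,e_j)$. For fixed $y$, the map $\tau\mapsto\Pi_{\tau\W}(y)=\tau\Pi_\W(y/\tau)$ is continuous on $(0,1]$ and takes its values among the affine functions $M_jy+\tau e_j$. It is therefore Lipschitz with constant $\max_j\|e_j\|$. As $\tau\to0$, the set $\tau\W=\tau\mathcal P+\K$ tends to $\K$ in Hausdorff distance, so $\Pi_{\tau\W}(y)\to\Pi_\K(y)$. Hence $\|\Pi_\W(y)-\Pi_\K(y)\|\le\max_j\|e_j\|$.
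\end{proof}

\end{document}
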